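# Conditional Probabilities in Cyclic MDPs at the Cost of Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for optimal conditional reachability in Markov decision processes (MDPs) slow down when the evidence is rare. With value iteration, the restart method can take exponential time and the recent total reward method quadratic time, even if runs have constant expected length. We show that this cost is avoidable. Take a terminating MDP with $m$ transitions and $B$-bit probabilities, and a bound $H$ on its horizon, the parameter that governs Gauss–Seidel value iteration. We compute the optimal conditional probability up to $\varepsilon$, and an $\varepsilon$-optimal policy, in $mH\cdot\mathrm{poly}(B,\log(mH/\varepsilon))$ bit operations, however rare the evidence is. The algorithm extends to interval MDPs, with extra factors for the branching degree and for the strength of an adversary who cannot disable transitions. A variant takes nearly linear time on stochastic games of bounded branching and bounded expected length.

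## 1 Introduction

A reachability query asks, for instance, 'How likely is the pump to fail?' A runtime monitor asks instead, 'How likely is the pump to fail, given the sensor readings so far?' Such *conditional reachability probabilities* [2] underlie the monitoring of nondeterministic and learned models [11,17] and inference in probabilistic programs with nondeterminism [10]. Evidence made of many observations is typically exponentially unlikely. This paper asks whether conditioning on such evidence is inherently more expensive than a standard query. For value iteration on MDPs, the answer is no.

### Towards cyclic models

For goal states $G$ and evidence states $E$, we want the maximum of $\Pr^\sigma(\lozenge G\cap\lozenge E)/\Pr^\sigma(\lozenge E)$ over policies $\sigma$. Numerator and denominator depend on the same policy, so they cannot be computed separately.

*The restart method.* Baier et al. [3] send runs that miss the evidence back to the initial state. The result is a standard query, but runs become longer by a factor of about $1/\Pr(\lozenge E)$. Value iteration slows down accordingly.

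*The total reward method.* Češka et al. [4] compare the optimum with a threshold $\lambda$ through the sign of
$$\max_\sigma\ \Pr\nolimits^\sigma(\lozenge G\cap\lozenge E)-\lambda\Pr\nolimits^\sigma(\lozenge E).$$
On acyclic MDPs, one pass suffices. On cyclic MDPs, a tolerance $\varepsilon$ in the threshold corresponds to an accuracy of $\varepsilon\Pr(\lozenge E)$ in this quantity. With $n$ states, that can take $\Omega(n)$ sweeps on models where a standard query takes $O(\log(1/\varepsilon))$ (Example 1).

*A scale-by-scale perspective.* We run value iteration on finer and finer grids. A state costs nothing while its value rounds to zero. Once it becomes nonzero, it is updated on a few more grids and then frozen for good. This bounds the work, but it is correct only if no state starts too early. With rewards of both signs, a transient value can reach a state long before its true value is visible.

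Our remedy is to *propagate decreases first, and on a finer grid than increases*. A state that becomes positive then stays positive. A state that becomes negative may later change sign, but under every policy it leads to values of comparable size. A backward error lemma shows that in both cases freezing amounts to a small shift of $\lambda$.

### Towards intervals and games

Češka et al. name interval MDPs and stochastic games as future work. Our analysis covers intervals that are resolved in favour of the policy. It also covers an adversary who can change probabilities only by bounded factors. For unrestricted adversaries we give a second algorithm, whose cost is exponential in the expected length of a run.

### Related work

The first algorithm for conditional reachability in MDPs is in [2], and the first polynomial one in [3]. We take the threshold formulation and the bisection from [4]. Linearising a ratio in this way is classical [7].

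Fixing the large entries of a solution before turning to smaller ones is the *threshold decay* technique of Ghadiri, Nguyen and Yang [9]. Farfan, Ghadiri and Yang [8] use it to solve symmetric diagonally dominant M-matrix systems entrywise in almost linear time. These results concern linear systems with nonnegative solutions, whereas our equations are nonlinear and involve cancellation.

Updating only states with large residuals is familiar from prioritized sweeping [12,13] and local PageRank computation [1]. Our backward error lemma is in the spirit of entrywise perturbation theory for Markov chains [15]. We know of no earlier nearly linear bound for conditional reachability in cyclic MDPs, even with a fixed termination probability per step.

### Contributions

Our main result approximates optimal conditional probabilities in terminating MDPs within polylogarithmic factors of the worst-case cost of Gauss–Seidel value iteration (Theorems 1 and 2). The algorithm is deterministic, and its analysis includes all rounding. It assumes a given horizon bound, which is $1$ for acyclic MDPs. The same theorems cover the interval models above.

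Theorem 3 treats games with bounded branching and short runs. Theorem 4 lets other MDP solvers replace value iteration, with an overhead of at most $\sqrt n$ up to logarithmic factors. All results allow a tolerance $\varepsilon>0$.

## 2 Preliminaries

One model covers all our cases.

**Definition 1.** An *interval game* has states $S=\{1,\dots,n\}$, each owned by Max or Min, and three further *terminal* states $\top,\bot,\circ$. Each $s\in S$ has a nonempty set $U(s)$ consisting of all distributions $p$ with $\underline P(s,\cdot)\le p\le\overline P(s,\cdot)$. The bounds at $s$ have a common denominator $\mathrm{den}(s)\le2^B$.

A *transition* is a pair $(s,s')$ with $\overline P(s,s')>0$. There are $m$ transitions, and at most $d\ge2$ leave any state. A policy of the owner of $s$ picks an element of $U(s)$, depending on the history. A *chain* $P$ fixes one $P(s)\in U(s)$ for each $s$.

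The terminal $\top$ stands for evidence and goal, $\bot$ for evidence without goal, and $\circ$ for no evidence. With $0/0:=0$, the *conditional value* is
$$\mathrm{val}(s)=\sup_\sigma\inf_\tau\frac{\Pr_s^{\sigma,\tau}(\lozenge\top)}{\Pr_s^{\sigma,\tau}(\lozenge\{\top,\bot\})}.$$

*Horizon.* A transition $(s,s')$ goes *back* if $s'\in S$ and $s'\ge s$. An integer $H$ is a *horizon bound* if the expected number of back transitions is at most $H-1$, from every state and under all policies. We assume that such an $H$ is given. Then $T:=nH$ bounds the expected length of a run.

By Markov's inequality, applied repeatedly, $2Hj$ back transitions occur with probability at most $2^{-j}$. Gauss–Seidel iteration therefore answers a standard query in $O(H\log(1/\varepsilon))$ sweeps.

*Leverage.* At states of Min, let $r(s)$ be the maximum of $\log_2(\overline P(s,s')/\underline P(s,s'))$ over the transitions leaving $s$. At states of Max, let $r(s)=0$. An integer $\Lambda\ge0$ is a *leverage bound* if the expected sum of $r$ along a run is at most $\Lambda$, again from every state and under all policies.

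*MDPs.* Call an MDP *terminating* if every policy almost surely reaches an absorbing state from every state. Given $G$ and $E$, add two bits that record visits to these sets, and replace each absorbing state by the matching terminal.

Next, replace action choices and distributions by binary trees. A choice is a state of Max with bounds $[0,1]$, and a distribution has $\underline P=\overline P$. Number the copies of each state and their tree nodes consecutively, with children before parents. The result has linear size, $d=2$, $\Lambda=0$, and the same $B$ and $H$.

Whenever the maximal conditional probability of [3,4] is defined, it equals $\mathrm{val}$. The minimal one is $1-\mathrm{val}$ after swapping $\top$ and $\bot$. Other MDPs become terminating if one collapses the end components of the product [6], giving each an action to its matching terminal. In that case $H$ refers to the quotient, and we do not count this preprocessing.

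Interval MDPs are translated in the same way, keeping each uncertain distribution as one state. Turn-based stochastic games use states of Min with bounds $[0,1]$.

*Bellman operator.* For a threshold $\lambda$, value vectors $x$ have $x(\top)=1-\lambda$, $x(\bot)=-\lambda$ and $x(\circ)=0$. Let $\Phi(x)(s)$ be the maximum or minimum of $p\cdot x$ over $p\in U(s)$, according to the owner of $s$. The *residual* is $\mathrm{res}(x)=\Phi(x)-x$ on $S$. A memoryless policy is *greedy* for $x$ if it picks optimising vertices of the sets $U(s)$.

The operator $\Phi$ has a unique fixed point $V_\lambda$. It is the value of the game with payoff $\Pr(\lozenge\top)-\lambda\Pr(\lozenge\{\top,\bot\})$, and its greedy policies are optimal [5,16]. For a memoryless policy $\sigma$ of Max, $V^\sigma_\lambda$ denotes the value with $\sigma$ fixed. Hence
$$\begin{aligned}V^\sigma_\lambda(s)>0&\ \Rightarrow\ \sigma\text{ guarantees a conditional probability}\ge\lambda\text{ from }s,\\ V_\lambda(s)\le0\le\lambda&\ \Rightarrow\ \mathrm{val}(s)\le\lambda.\end{aligned}\tag{1}$$

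We use three standard facts.

- **(F1)** $\Phi$ is monotone, and $\Phi(x)(s)-\Phi(x')(s)\le\max_{p\in U(s)}p\cdot(x-x')$.
- **(F2)** The maximal expected run length $w\le T$ vanishes on terminals and satisfies $p\cdot w\le w(s)-1$ for $p\in U(s)$.
- **(F3)** Let $A\subseteq S$ and $C,D\ge0$. If $x-x'\le C$ outside $A$ and $\mathrm{res}(x')-\mathrm{res}(x)\le D$ on $A$, then $x-x'\le C+DT$.

For (F3), unroll the inequality in (F1) until the run leaves $A$.

## 3 Deciding Thresholds under Rare Evidence

We first treat a threshold problem with tolerance, for all initial states at once.

> **Problem 1 (Threshold Problem with Tolerance).** Given an interval game, a power of two $\varepsilon\le1/2$ and a multiple $\lambda\in[0,1]$ of $\varepsilon$, compute a vector $x$ and a memoryless policy $\sigma$ with
> $$V_{\lambda+\varepsilon}(s)\le x(s)\le V^\sigma_{\lambda-\varepsilon}(s)\qquad\text{for all }s\in S.$$

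By (1), $x(s)>0$ means that $\sigma$ guarantees $\lambda-\varepsilon$, and $x(s)\le0$ means that $\mathrm{val}(s)\le\lambda+\varepsilon$.

*Example 1.* The initial state of a Markov chain flips a fair coin between two branches. The first branch flips $k+1$ more coins. It reaches $\bot$ if all show heads, and $\circ$ at the first tail.

The second branch starts in $a_k$. For $i\ge1$, state $a_i$ moves to $a_{i-1}$, $b_i$ and $\circ$ with probabilities $1/4$, $1/2$ and $1/4$, and $b_i$ returns to $a_i$. State $a_0$ flips a fair coin between $\top$ and $a_k$. Runs have constant expected length, and the conditional value exceeds $1/2$.

Given that $a_0$ is reached, the numbers of preceding loops through $b_1,\dots,b_k$ are independent geometric variables of mean $1$. Each loop contains a back transition, however the states are ordered. So $k/2$ Gauss–Seidel sweeps from zero collect only a $2^{-\Omega(k)}$ fraction of $\Pr(\lozenge\top)$.

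If the first branch is ordered topologically and $k$ is large, the iterate for $\lambda=1/4$ still has the wrong sign after these $\Omega(k^2)$ updates. The restart method needs $2^{\Omega(k)}$ sweeps.

Let $Q=2^L$ be the least power of two with $Q\ge\max\{8T^2/\varepsilon,\,2^B\}$. Then $Q\ge16T^2$ and $L=O(B+\log(nH/\varepsilon))$.

**Theorem 1.** *Given a horizon bound $H$ and a finite leverage bound $\Lambda$, Problem 1 can be solved deterministically with $O(mH(1+\Lambda)L)$ updates of single states. An update takes $O(dL)$ operations on integers of $O((1+\Lambda)L)$ bits.*

The proof has three steps. We identify the errors that can be tolerated, give an iteration that makes only such errors, and bound its work.

### Step 1: Errors That Only Move the Threshold

A function $y\ge0$ on all states is *excessive* for a chain $P$ if $Py\le y$ on $S$.

**Definition 2.** A value vector $x$ is a *$\delta$-solution* if $|\mathrm{res}(x)|\le\delta y$ on $S$ for every chain $P$ and every $y\ge|x|$ that is excessive for $P$.

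A residual of at most $\delta|x(s)|$ is always allowed. A larger one is allowed if every chain leads from $s$ to large entries of $x$.

**Lemma 1.** *If $x$ is a $\delta$-solution and $2\delta nT\le\varepsilon$, then $x$ and any policy $\sigma$ of Max that is greedy for $x$ solve Problem 1.*

*Proof.* Let $P$ consist of $\sigma$ and a memoryless best response of Min for the threshold $\lambda-\varepsilon$. Then $Px\ge\Phi(x)$, so $e:=\max\{x-Px,0\}\le|\mathrm{res}(x)|$.

Define three functions of the starting state under $P$. Let $v$ be the expected terminal value of $x$, let $\mu$ be the expected terminal value of $|x|$, and let $g$ be the expected sum of $e$ along the run. Both $\mu$ and $g$ are excessive.

Put $f=v-x+g$. It vanishes on terminals, and $Pf=v-Px+g-e\le f$. Hence $f\ge0$, and $f$ is excessive. So $y:=\mu+g+f$ is excessive and dominates $|x|=|v+g-f|$. Definition 2 gives $e\le\delta y$.

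From $s$, the expected number of visits to $s'\in S$ is at most $T\Pr_s(\lozenge s')$. Since $y$ is excessive, $\Pr_s(\lozenge s')\,y(s')\le y(s)$. Summing over $s'$ yields
$$g\le\delta nT\,y\le\tfrac\varepsilon2(\mu+g+f).$$
Thus $g\le\varepsilon(\mu+f)\le\varepsilon\mu+f$. As $\mu\le\Pr(\lozenge\{\top,\bot\})$, we obtain
$$x=v+g-f\le v+\varepsilon\mu\le V^\sigma_{\lambda-\varepsilon}.$$

For the other inequality, let Min be greedy for $x$ and let Max be optimal for $\lambda+\varepsilon$. Now $Px\le\Phi(x)$. The same argument for $-x$ gives $x\ge v-\varepsilon\mu\ge V_{\lambda+\varepsilon}$. ∎

### Step 2a: The Iteration

Put
$$\eta_k=Q^{-k}\quad(k\in\mathbb Z),\qquad N=10HL,\qquad R=16\Lambda+6.$$
Write $\lfloor\cdot\rfloor_q$ and $\lceil\cdot\rceil_q$ for rounding to multiples of $q$. A *sweep* over $A\subseteq S$ with grid $q$ visits $A$ in increasing order and performs, in place,
$$\text{up: }\ x(s)\gets\max\{x(s),\lfloor\Phi(x)(s)\rfloor_q\},\qquad\text{down: }\ x(s)\gets\min\{x(s),\lceil\Phi(x)(s)\rceil_q\}.$$
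A state is *dormant* until its entry first becomes nonzero. At that moment it *wakes*, and it is *live* until it is frozen.

> **Algorithm 1.** Start with $x=0$ on $S$. In phase $k=1,2,\dots$, let $A_k\subseteq S$ be the states not yet frozen.
>
> 1. Reset $x(s)\gets0$ for every live $s$ with $-2\eta_{k-2}\le x(s)<0$.
> 2. Perform $N$ down-sweeps over $A_k$ with grid $\eta_{k+1}$.
> 3. Perform $N$ up-sweeps over $A_k$ with grid $\eta_k$.
> 4. Freeze the states that woke in phase $k-R$.

Let $x_k$ be the vector after phase $k$, with $x_0$ the initial vector and $A_0=S$. Every state that wakes is eventually frozen, so $x_k$ is eventually a constant vector $x_\infty$. This is the output. Step 3 explains when to stop and which updates to skip.

### Step 2b: Convergence Within a Phase

**Lemma 2.** *Suppose $\mathrm{res}(x)\le D$ on $A$, where $0\le DT\le Q^5q$. Perform $N$ up-sweeps over $A$ with grid $q$. Then:*

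1. *no entry grows by more than $DT$;*
2. *at the end, the residual is at most $2Tq$ on $A$;*
3. *once a state has been raised, its residual stays nonnegative during these sweeps.*

*The mirror image holds for down-sweeps.*

*Proof.* Claim 3 follows from monotonicity, because we round down and entries only grow.

Let $\hat x$ equal $x+Dw$ on $A$ and $x$ elsewhere. By (F1) and (F2), $\Phi(\hat x)\le\hat x$ on $A$. The Knaster–Tarski theorem gives $z$ with $x\le z\le\hat x$ and $z=\max\{x,\Phi(z)\}$ on $A$. All iterates stay below $z$, which proves Claim 1.

Let $e_j$ be $z$ minus the iterate after $j$ sweeps. If $z(s)=x(s)$, then $e_j(s)=0$. Otherwise $z(s)=\Phi(z)(s)$, and (F1) gives
$$e_j(s)\le q+\max_{p\in U(s)}\Big(\sum_{s'<s}p(s')e_j(s')+\sum_{s'\ge s}p(s')e_{j-1}(s')\Big),$$
where the sums range over $S$.

Let $\pi_j(s)$ be the maximal probability of at least $j$ back transitions from $s$. Induction on $(j,s)$ gives $e_j\le qw+DT\pi_j$. Since $\pi_N\le Q^{-5}$, we get $e_N\le2Tq$. Finally, $\Phi(z)\le z$ on $A$, so the last residual is at most $e_N$. ∎

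**Lemma 3.** *Algorithm 1 has the following properties.*

1. $|\mathrm{res}(x_k)|\le2T\eta_k$ *on $A_k$.*
2. *Line 2 of phase $k$ lowers each entry by at most $3T\eta_{k-2}$.*
3. *Throughout line 3 of phase $k$, $\mathrm{res}(x)\ge-2T\eta_{k+1}$ on $A_k$.*
4. *Throughout phase $k$, $|x-x_{k-1}|\le\eta_{k-3}$.*
5. $|x_j-x_k|\le\eta_{k-1}$ *for all $j\ge k$.*

*Proof.* Property 1 holds for $k=0$. Assume it for $k-1$. After the reset, the residual on $A_k$ has absolute value at most $2T\eta_{k-1}+2\eta_{k-2}\le3\eta_{k-2}$.

Apply Lemma 2 to the down-sweeps. This gives Property 2, and it leaves residuals between $-2T\eta_{k+1}$ and $6T\eta_{k-2}$.

The up-sweeps preserve the lower bound: raised states have nonnegative residual, and the other residuals only grow. This is Property 3. By Lemma 2, they raise entries by at most $6T^2\eta_{k-2}$ and establish Property 1. Property 4 follows from these bounds on the changes and $Q\ge16T^2$.

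The vectors $x_k$ and $x_{k-1}$ agree outside $A_k$. By (F3) and Property 1,
$$|x_k-x_{k-1}|\le4T^2\eta_{k-1}\le\eta_{k-2}/4.$$
Summing over phases gives Property 5. ∎

### Step 2c: No State Wakes Too Early

The next lemma is where the order of lines 2 and 3, and their different grids, matter.

**Lemma 4.** *Let $y\ge|x_\infty|$ be excessive for a chain $P$. If $s$ wakes in phase $k$, then $y(s)\ge\eta_{k+16\Lambda+3}$.*

*Proof. Case 1: $s$ wakes in an up-sweep.* Let $x$ be the vector just after this update, so $x(s)\ge\eta_k$. Let $z$ equal $x-2T\eta_{k+1}w$ on $A_k$ and $x$ elsewhere. By Lemma 3(3), (F1) and (F2), we have $\Phi(z)\ge z$ on $A_k$.

All later vectors dominate $z$. Indeed, resets and up-sweeps only raise entries, and a down-sweep lowers an entry at most to its Bellman value, which is at least that of $z$. Hence
$$y(s)\ge x_\infty(s)\ge\eta_k-2T^2\eta_{k+1}\ge\eta_k/2.$$

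*Case 2: $s$ wakes in a down-sweep.* Let $\bar x$ and $x$ be the vectors after lines 1 and 2 of phase $k$. Put
$$u=\max\{-x,0\},\qquad Z=\{v\in A_k:\bar x(v)\ge0>x(v)\}.$$
Then $s\in Z$ and $u(s)\ge\eta_{k+1}$. By Lemma 3(2), $u\le\eta_{k-3}$ on $Z$. We claim that
$$u\le Qy\quad\text{outside }Z.\tag{2}$$

This is clear for terminal and frozen states, whose entries are final. Any other $v\notin Z$ with $u(v)>0$ was still negative after the reset, so $\bar x(v)=x_{k-1}(v)<-2\eta_{k-2}$. Lemma 3(5) gives $|x_\infty(v)|\ge|\bar x(v)|/2\ge\eta_{k-2}$. Therefore
$$u(v)\le|\bar x(v)|+3T\eta_{k-2}\le(2+3T)|x_\infty(v)|,$$
which proves (2).

Let the chain $\hat P$ agree with $P$ at states of Max and be greedy for $x$ at states of Min. Every state in $Z$ was lowered, so $x\ge\Phi(x)\ge\hat Px$ on $Z$ by Lemma 2(3). Consequently
$$u\le\hat Pu\quad\text{on }Z.\tag{3}$$

It remains to pass from $\hat P$ to $P$. The *cost* of a path $v_0\dots v_i$ is $r(v_0)+\dots+r(v_{i-1})$. The probability of a path under $P$ is at least $2^{-\text{cost}}$ times its probability under $\hat P$.

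The cost of a run exceeds $2\Lambda$ with probability at most $1/2$. When it first does, it is at most $3\Lambda$, since $r\le\Lambda$. By the Markov property, it exceeds $15\Lambda L$ with probability at most $2^{-5L}=Q^{-5}$.

Start in $s$, and stop as soon as the run leaves $Z$ or its cost exceeds $15\Lambda L$. Let $X$ be the state where it stops. By (3) and optional stopping,
$$\eta_{k+1}\le u(s)\le\mathbb E_{\hat P}[u(X)]\le Q^{-5}\eta_{k-3}+\mathbb E_{\hat P}[u(X);X\notin Z].$$
The first term on the right is $\eta_{k+2}$, so the second is at least $\eta_{k+2}$.

Every stopped path has cost at most $16\Lambda L$. Since $y$ is excessive for $P$, (2) gives
$$y(s)\ge\mathbb E_P[y(X)]\ge Q^{-16\Lambda}\cdot Q^{-1}\cdot\eta_{k+2}=\eta_{k+16\Lambda+3}.\qquad∎$$

**Lemma 5.** *The vector $x_\infty$ is a $(1/Q)$-solution.*

*Proof.* A state that never wakes lies in every $A_k$. Its final residual is zero by Lemma 3(1).

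A state $s$ that wakes in phase $k$ keeps the entry $x_{k+R}(s)$. For every $y$ as in Definition 2, Lemmas 3 and 4 give
$$|\mathrm{res}(x_\infty)(s)|\le2T\eta_{k+R}+\eta_{k+R-1}\le\eta_{k+16\Lambda+4}\le y(s)/Q.\qquad∎$$

### Step 3: Bounding the Work

*Proof of Theorem 1.* Correctness follows from Lemmas 1 and 5, because $2nT/Q\le\varepsilon$.

*Skipping updates.* Regard the terminals as waking in phase $0$. In phase $k$, call $s\in A_k$ *watched* if $s$ or one of its successors has woken in one of the phases $k-R-2,\dots,k$. All live states are watched.

Let $s$ be dormant and unwatched. Its successors are dormant or have been constant since the end of phase $k-3$, so their entries are multiples of $\eta_{k-2}$. The vertices of $U(s)$ have denominator $\mathrm{den}(s)\le Q$. Thus $\Phi(x)(s)$ is zero or has absolute value at least $\eta_{k-1}$. In the latter case, $s$ would have woken by phase $k-1$. Updating $s$ therefore has no effect.

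We keep the watched states in a search tree, insert predecessors as soon as a state wakes, and sweep only over the tree. We stop when it is empty. A state with $j$ successors is watched in at most $(j+1)(R+3)$ phases. The number of updates is thus $O(mRN)=O(mH(1+\Lambda)L)$.

*Size of the numbers.* Suppose $s$ wakes in phase $j$. By Lemma 3(4,5), its entry never exceeds $\eta_{j-4}$ in absolute value. The entry is always a multiple of $\eta_{j+R+1}$. We store it with an $O(RL)$-bit mantissa and an exponent. There are $O(nR)$ phases, so the exponent also fits into $O(RL)$ bits.

To update $s$ in phase $k$, sort its successors by their entries and fill the intervals greedily. This gives an optimal vertex $p$. All entries are multiples of $\eta_{k+1}$, so
$$I=\sum_{s'}\big(\mathrm{den}(s)\,p(s')\big)\cdot\big(x(s')/\eta_{k+1}\big)$$
is an integer, and it determines the update.

The summands may be huge, but $I$ is not. We have $|x(s)|\le\eta_{k-R-4}$, and Lemma 3(1,4) bounds the residual by $\eta_{k-4}$ in absolute value. Hence $|I|\le2Q^{R+6}$, and arithmetic modulo $Q^{R+7}$ computes $I$ exactly. ∎

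## 4 Computing Optimal Values and Policies

> **Problem 2 (Optimization Problem).** Given an interval game, a state $s$ and $0<\varepsilon\le1/2$, compute $\mathrm{val}(s)$ up to $\varepsilon$ and a policy that guarantees $\mathrm{val}(s)-\varepsilon$.

**Theorem 2.** *Given a horizon bound $H$ and a finite leverage bound $\Lambda$, Problem 2 can be solved deterministically in $m\,d\,H(1+\Lambda)^2\,\mathrm{poly}(L)$ bit operations. For terminating MDPs, maximal and minimal conditional reachability probabilities, where defined, can thus be approximated up to $\varepsilon$ in*
$$m\,H\cdot\mathrm{poly}\big(B,\log(mH/\varepsilon)\big)$$
*bit operations, together with $\varepsilon$-optimal policies.*

*Proof.* Choose a power of two $\varepsilon'$ with $\varepsilon/6<\varepsilon'\le\varepsilon/3$. Bisect $[\ell,\ell']=[0,1]$ until it has length $\varepsilon'$. At each midpoint $\lambda$, solve Problem 1 with tolerance $\varepsilon'$. If $x(s)>0$, set $\ell=\lambda$ and store the policy. Otherwise set $\ell'=\lambda$.

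By (1), the stored policy guarantees $\ell-\varepsilon'$, and $\mathrm{val}(s)\le\ell'+\varepsilon'$. While $\ell=0$, any policy will do. The two bounds finally differ by $3\varepsilon'\le\varepsilon$. There are $O(L)$ calls to Theorem 1. For MDPs, $d=2$ and $\Lambda=0$. ∎

*Policy extraction.* Greedy policies pick vertices. In the original MDP, the policy is therefore deterministic and remembers only whether $G$ and $E$ have been visited.

*Interval MDPs.* If the intervals are resolved in favour of the optimised objective, as in the cautious monitors of [17], then $\Lambda=0$.

If they are resolved adversarially and all lower bounds on transitions are positive, then $r\le B$. So $B$ times an integer bound on the expected number of uncertain steps is a leverage bound. With bounded branching and a fixed termination probability per step, both variants take $m\,\mathrm{poly}(L)$ time.

## 5 Conditional Reachability in Stochastic Games

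If Min can disable transitions, no finite leverage bound exists, and Case 2 of Lemma 4 breaks down. We then look far enough ahead to certify the sign of a state before waking it.

**Theorem 3.** *Let an integer $T$ bound the expected length of runs in an interval game, from every state and under all policies. Given $T$, Problems 1 and 2 can be solved deterministically in $n\,d^{O(T)}\,\mathrm{poly}(B,\log(n/\varepsilon))$ bit operations. No leverage bound is needed.*

*Proof.* By bisection, it suffices to solve Problem 1. Lemma 1 and (F1)–(F3) hold for any bound $T$ on the expected length. Put $h=10T$ and $\theta_k=2^{-k}$, and now let $R=\lceil\log_2(nT/\varepsilon)\rceil+3$.

Start with $x=0$ on $S$. In phase $k=0,1,\dots$, apply $h$ synchronous Bellman steps to the unfrozen states. Round the results towards zero to multiples of $\theta_k/32$, obtaining $x'$. A dormant state wakes if $|x'(s)|\ge\theta_k/4$. Live states take their entries from $x'$, and dormant states keep $0$. Finally, freeze the states that woke in phase $k-R$.

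*Correctness.* Let $z_k$ solve the Bellman equations on the states that are unfrozen during phase $k$, with the other entries fixed. We show that $|x-z_k|\le\theta_k$ at the start of phase $k$. This holds for $k=0$.

A run survives $h$ steps with probability at most $1/32$. The induction hypothesis and (F1) therefore give $|x'-z_k|\le\theta_k/16$. By (F3), freezing causes a change $|z_{k+1}-z_k|\le\theta_k/16$. Afterwards, live entries are within $\theta_k/8$ of $z_{k+1}$, and dormant ones are within $3\theta_k/8$. This completes the induction.

It follows that $z_k$ converges to the final vector $x_\infty$, with $|x_\infty-z_k|\le\theta_k/8$. If $s$ wakes in phase $k$, then $|z_k(s)|\ge3\theta_k/16$, so $|x_\infty(s)|\ge\theta_k/16$. Since $z_{k+R}$ has residual zero at $s$,
$$|\mathrm{res}(x_\infty)(s)|\le\theta_{k+R}/4\le2^{2-R}|x_\infty(s)|.$$
States that never wake have residual zero. Lemma 1 applies.

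*Work.* The entry $x'(s)$ depends on at most $d^{h+1}$ states. Treat terminals as waking in phase $0$. Suppose that each of these states is dormant or was frozen by the end of phase $j$. Until one of them wakes, the unrounded value of $x'(s)$ is constant.

The unrolled computation has at most $d^h$ inner nodes. So this value is zero or has absolute value at least $2^{-Bd^h-5}\theta_j$. In the latter case, a dormant $s$ wakes by phase $j+Bd^h+3$.

It therefore suffices to evaluate $s$ for $R+Bd^h+4$ phases after each waking within distance $h$. All intermediate values at unfrozen states have absolute value $O(\theta_{k-R})$. They can be computed exactly by modular arithmetic, as in Step 3. The bound follows. ∎

## 6 Conditional Reachability with Other MDP Solvers

When $H$ is large, one prefers solvers that depend only logarithmically on it. Applied directly to $V_\lambda$, such a solver can need $\Omega(n)$ bits of precision. We show that $O(L)$ bits suffice, and that most calls can be small.

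Consider an MDP in the binary form of Section 2, and write $p_a$ for the distribution of action $a$. A *call on $A\subseteq S$* keeps some actions of each state in $A$ and gives them $O(L)$-bit integer rewards. For each state, it returns an integer within $1$ of the maximal, or minimal, expected reward until leaving $A$. In particular, a call adds no cycles and does not increase the horizon.

**Theorem 4.** *For a terminating MDP with a given horizon bound and any $1\le K\le n$, Problem 1 can be solved with $O(n)$ calls on at most $K$ states, $O(n/K)$ other calls, and $(nK+n^2/K)\,\mathrm{poly}(L)$ further bit operations.*

*If a call costs $|A|^c\,\mathrm{poly}(L)$ for some $c\ge1$, then Problems 1 and 2 can be solved in time $n^{c+1/(c+1)}\,\mathrm{poly}(L)$.*

We first treat problems without cancellation. Let
$$\Psi(W)(s)=\operatorname{opt}_a\big(\mathrm{rew}(s,a)+p_a\cdot W\big),$$
where opt is max throughout or min throughout, and $W$ vanishes on terminals. Facts (F1)–(F3) also hold for $\Psi$. Each reward will be a sum of $O(1)$ floating-point numbers of $O(L)$ bits, divided by $\mathrm{den}(s)$.

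**Lemma 6.** *If $0\le\Psi(0)\le1$, then a vector $W\ge0$ with $0\le\Psi(W)-W\le W/Q$ can be computed within the resources of Theorem 4.*

*Proof.* We start with $W=0$, only increase entries, and keep all residuals nonnegative. At the end of phase $k\ge1$, unfrozen states will have residual at most $\eta_k$. By (F3), entries then grow by at most $T\eta_k$ over all later phases. In particular, during phase $k$ the residuals of unfrozen states are at most $2T\eta_{k-1}$.

*One call.* Let $A$ be a set of unfrozen states in phase $k$, and put $q=\eta_{k+1}$. Give each action the reward
$$\alpha(s,a)=\mathrm{rew}(s,a)+p_a\cdot W-W(s).$$
By (F3), the optimal reward $\Delta^*$ until leaving $A$ satisfies $0\le\Delta^*\le2T^2\eta_{k-1}\le\eta_{k-2}/8$. Actions with $|\alpha|>\eta_{k-2}$ are thus not optimal, and we drop them.

Call the solver with rewards $\lfloor\alpha/q\rfloor-2$. Multiply its answer by $q$ to obtain $\Delta$, extended by zero outside $A$. Each reward was lowered by between $2q$ and $3q$, and the error of the answer is at most $q$. Hence, on $A$,
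$$\Delta^*-4Tq\le\Delta\le\Delta^*,\qquad\operatorname{opt}_a\big(\alpha(s,a)+p_a\cdot\Delta\big)\ge\Delta(s).$$
The last inequality survives restoring the dropped actions. This is immediate for max. For min, these actions have $\alpha+p_a\cdot\Delta\ge\eta_{k-2}-4Tq\ge\Delta(s)$.

Replace $W$ by $\max\{W,W+\Delta\}$. By monotonicity, all residuals stay nonnegative, and those on $A$ are now at most $4Tq\le\eta_k$.

*One phase.* Let $A$ consist of the live states and the dormant states with residual above $\eta_k$. A call on $A$, or on a larger set of unfrozen states, wakes every dormant state in $A$.

If $|A|\le K$, make a call on $A$. Repeat with the new $A$ while some dormant residual exceeds $\eta_k$. As soon as $|A|>K$, make one call on all unfrozen states and end the phase. Finally, freeze the states that woke in phase $k-3$.

*Accuracy.* A state that wakes in phase $k$ has $W(s)\ge\eta_{k+1}$. Its final residual is at most $(T+1)\eta_{k+3}\le W(s)/Q$. States that never wake end with residual zero.

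*Work.* Each state is live in four phases. So at most $4n/K$ phases contain a large call. Each small call wakes a state or is the first call of a phase with a live state, so there are $O(n)$ of them.

We keep the dormant residuals in a priority queue and skip idle phases. We stop when no state is live and all dormant residuals vanish. Entries have $O(L)$-bit mantissas, and each changes $O(K)$ times. Since $m=O(n)$, this gives the stated additional work. ∎

*Proof of Theorem 4.* Apply Lemma 6 with opt $=\min$ and rewards $\lambda p_a(\bot)$. Call the operator $\Psi_1$ and the result $W_1$. Since $W_1\le\Psi_1(W_1)$, we have $W_1\le\lambda\Pr^{\min}(\lozenge\bot)$.

Next, use $W_1$ as a potential, as in reward shaping [14]. Let $\Psi_2$ have opt $=\max$ and rewards
$$(1-\lambda)p_a(\top)-\big(\lambda p_a(\bot)+p_a\cdot W_1-\Psi_1(W_1)(s)\big).$$
The subtracted term is nonnegative and vanishes for some action, so $0\le\Psi_2(0)\le1$. Lemma 6 gives $W_2$. For $x=W_2-W_1$ on $S$,
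$$\mathrm{res}(x)=\big(\Psi_2(W_2)-W_2\big)-\big(\Psi_1(W_1)-W_1\big).$$

Let $y\ge|x|$ be excessive for a chain $P$. Then $y\ge\lambda\Pr_P(\lozenge\bot)\ge W_1$, and $W_2\le|x|+W_1\le2y$. So $x$ is a $(2/Q)$-solution, and Lemma 1 applies. For the last claim, take $K=\lceil n^{c/(c+1)}\rceil$ and bisect. ∎

## 7 Conclusion

On terminating MDPs, approximating optimal conditional probabilities costs no more than the standard bound for value iteration, up to polylogarithmic factors. This extends the nearly linear running time of [4] from acyclic models to all models of small horizon, with a guarantee in finite precision.

Two questions remain open. For unrestricted stochastic games, our bound is exponential in the expected run length, and we do not know whether nearly linear time is possible with polynomial dependence on it. We also do not know whether the overhead in Theorem 4 can be made polylogarithmic. The algorithms have not been implemented.

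## References

1. Andersen, R., Chung, F., Lang, K.: Local graph partitioning using PageRank vectors. FOCS (2006)
2. Andrés, M.E., van Rossum, P.: Conditional probabilities over probabilistic and nondeterministic systems. TACAS (2008)
3. Baier, C., Klein, J., Klüppelholz, S., Märcker, S.: Computing conditional probabilities in Markovian models efficiently. TACAS (2014)
4. Češka, M., Junges, S., van der Maas, L., Macák, F., Quatmann, T.: Fast computation of conditional probabilities in MDPs and Markov chain families. arXiv:2605.11897 (2026)
5. Condon, A.: The complexity of stochastic games. Information and Computation 96 (1992)
6. de Alfaro, L.: Formal Verification of Probabilistic Systems. PhD thesis, Stanford University (1997)
7. Dinkelbach, W.: On nonlinear fractional programming. Management Science 13 (1967)
8. Farfan, A., Ghadiri, M., Yang, J.: Entrywise approximate solutions for SDDM systems in almost-linear time. arXiv:2511.16570 (2025)
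9. Ghadiri, M., Nguyen, H.-A., Yang, J.: Entrywise approximation for matrix inversion and linear systems. SODA (2026)
10. Gürtler, T., Kaminski, B.L.: noDice: Inference for discrete probabilistic programs with nondeterminism and conditioning. arXiv:2602.20049 (2026)
11. Junges, S., Torfah, H., Seshia, S.A.: Runtime monitors for Markov decision processes. CAV (2021)
12. McMahan, H.B., Gordon, G.J.: Fast exact planning in Markov decision processes. ICAPS (2005)
13. Moore, A.W., Atkeson, C.G.: Prioritized sweeping: Reinforcement learning with less data and less time. Machine Learning 13 (1993)
14. Ng, A.Y., Harada, D., Russell, S.: Policy invariance under reward transformations. ICML (1999)
15. O'Cinneide, C.A.: Entrywise perturbation theory and error analysis for Markov chains. Numerische Mathematik 65 (1993)
16. Shapley, L.S.: Stochastic games. Proceedings of the National Academy of Sciences 39 (1953)
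17. Skurka, A., van der Maas, L., Junges, S., Torfah, H.: Learning robust Markov models for safe runtime monitoring. arXiv:2602.14987 (2026)
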